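# Ritt and Stolz Conditions for Norm Convergence of the Unregularized Split Fixed Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable problems "find $x\in C\cap\operatorname{Fix}(U)$ with $Ax\in Q\cap\operatorname{Fix}(V)$" in Hilbert spaces, where $U$ is linear and averaged. For three classes of data we determine the mappings $U$ for which the basic iteration always converges in norm without regularization. If $C$ is the whole space, $A$ has rank one, and the closed convex set $Q$ and the nonexpansive mapping $V$ are arbitrary, these are exactly the Ritt operators. With finite rank in place of rank one, they are those for which $I-U$ has closed range. If $C$ and $Q$ are polyhedral, $A$ is arbitrary, and $V$ is linear and averaged with numerical range in a Stolz region, they are those whose numerical range also lies in a Stolz region.

## 1. Introduction

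Many reconstruction problems constrain both an unknown signal and its image under a linear measurement. Censor and Elfving [1] modelled this by the split feasibility problem: find $x\in C$ with $Ax\in Q$, where $C\subset H_1$ and $Q\subset H_2$ are closed convex subsets of Hilbert spaces and $A$ is a bounded linear operator. Byrne's CQ algorithm [2] for this problem converges weakly, and Xu [3] obtained norm convergence by regularizing it. Censor and Segal [4] replaced the two sets by fixed point sets.

Guo, Kang, and Kwun [5] combined the two models. For nonexpansive $U$ and $V$ they considered the problem

$$\text{find } x\in C\cap\operatorname{Fix}(U)\ \text{ such that }\ Ax\in Q\cap\operatorname{Fix}(V),\tag{1}$$

and the mapping

$$T=U\operatorname{proj}_C\bigl(I-\delta A^*(I-V\operatorname{proj}_Q)A\bigr).\tag{2}$$

They proved norm convergence of the regularized net $x_t=t\zeta f(x_t)+(I-tB)Tx_t$, where $f$ is a contraction and $B$ is strongly positive. Each $x_t$ is itself the solution of a fixed point equation. It is therefore natural to ask when the plain iteration $x_{k+1}=Tx_k$ already converges in norm.

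It does when $T$ is averaged and linear or odd, as Baillon, Bruck, and Reich [6] showed. Other sufficient conditions for projection methods use compactness or regularity [7], or a lattice structure [8]. Norm convergence fails in the examples of Genel and Lindenstrauss [9] and Hundal [10], and in later ones [11–13]. The mappings in these examples are nonlinear in infinitely many directions.

The purpose of this paper is to find how much nonlinearity a linear averaged $U$ tolerates. Assuming that (1) is solvable, we prove three characterizations.

| Admissible data | Norm convergence for all such data holds if and only if |
|---|---|
| $C=H_1$; $A$ of rank one; $Q,V$ arbitrary | $U$ is a Ritt operator (Theorem 13) |
| $C=H_1$; $A$ of finite rank; $Q,V$ arbitrary | $I-U$ has closed range (Theorem 14) |
| $C,Q$ polyhedral; $A$ arbitrary; $V$ a Stolz operator | $U$ is a Stolz operator (Theorem 15) |

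The conditions are already necessary for, respectively, one half-space, an operator $A$ with values in $\mathbb R^2$, and three linear constraints.

Ritt and Stolz conditions are known to govern rates of convergence for products of linear projections [14]. We know of no earlier result in which they decide whether a nonlinear iteration converges. Our proofs use the square function estimates for Ritt operators [15, 16]. The counterexamples follow Baillon's idea [17] of chaining quarter turns on separated time scales. In Theorem 15 we use Sakai's device [18] of comparing with the smallest step. Inequalities like (20) below were studied for products of linear projections in [18, 19].

## 2. Preliminaries

Let $H$ be a real Hilbert space. Complex resolvents and numerical ranges refer to its complexification. Standard facts on nonexpansive mappings can be found in [20].

**Definition 1.** A mapping is *averaged* if it equals $(1-\alpha)I+\alpha N$ with $N$ nonexpansive and $\alpha\in(0,1)$.

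In this section $U:H\to H$ is linear and averaged. We put

$$S=I-U,\qquad D=(S+S^*)^{1/2},\qquad P=\operatorname{proj}_{\operatorname{Fix}(U)},\qquad J_s=s(s+S)^{-1}\quad(s>0).$$

Since $\|Dx\|^2=\|x\|^2-\|Ux\|^2+\|Sx\|^2$, there is $\nu>0$ with

$$\|Sx\|^2\le\|Dx\|^2\le\nu^{-1}\bigl(\|x\|^2-\|Ux\|^2\bigr).\tag{3}$$

We have $PU=UP=P$, and $\operatorname{ran}S$ is dense in $\ker P$. The operators $J_s$ and $I-J_s$ have norm at most one. Moreover, $U^n\to P$ as $n\to\infty$ and $J_s\to P$ as $s\to0^+$, both strongly.

**Definition 2.** We call $U$ a *Ritt operator* if $\sup_{|\zeta|>1}|\zeta-1|\,\|(\zeta-U)^{-1}\|<\infty$. By [21, 22], this is equivalent to

$$\sup_{n\ge0}\,(n+1)\|U^nS\|<\infty.\tag{4}$$

We call a linear averaged $U$ a *Stolz operator* if, for some $K$,

$$|\langle Sx,y\rangle|\le K\|Dx\|\,\|Dy\|\qquad(x,y\in H).\tag{5}$$

Equivalently, the numerical range of $U$ lies in a Stolz region, that is, in the convex hull of $1$ and a disc $\{|\zeta|\le r\}$ with $r<1$.

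**Remark 3.** If $\operatorname{ran}S$ is closed, then $S$ is bounded below on $\ker P$, so $U$ is Stolz by (3). Stolz operators are Ritt, by the numerical range bound for the resolvent.

Both implications are strict. Every self-adjoint averaged $U$ is Stolz, whether or not $\operatorname{ran}S$ is closed. For $B=\begin{pmatrix}1&1\\-1&0\end{pmatrix}$, the averaged operator $\bigoplus_j(I+B/j)^{-1}$ is Ritt, being similar to a normal operator with spectrum in a Stolz region. It violates (5) along $x=(I+B/j)e_2$, $y=(I+B/j)e_1$.

**Definition 4.** A set is *polyhedral* if it is the intersection of a closed affine subspace, of any codimension, with finitely many closed half-spaces.

The next lemma is known. We include its short proof.

**Lemma 5** (see [15, 16]). *If $U$ is Ritt, there is $K_0$ such that, for all $x,y$,*

$$\sum_{n\ge0}(n+1)\|U^nSx\|^2\le K_0\|x\|^2,\qquad\sum_{n\ge0}(n+1)|\langle U^nS^2x,y\rangle|\le K_0\|x\|\,\|y\|.\tag{6}$$

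*Proof.* For $s=2^{-j}$, $j\ge0$, let $g_j(\zeta)=s(1-\zeta)/(s+1-\zeta)^2$. On the closed unit disc $\sum_j|g_j|\le4$. Von Neumann's inequality for the sums $\sum\pm g_j$, averaged over the signs, gives $\sum_j\|g_j(U)x\|^2\le16\|x\|^2$.

For $2^j\le n+1<2^{j+1}$ we have $U^nS=s^{-1}U^n(s+S)^2g_j(U)$, and $\|U^n(s+S)^2\|=O(s^2)$ by (4). This proves the first estimate. For the second, split $n$ into two nearly equal parts and apply the Cauchy–Schwarz inequality with the first estimate for $U$ and $U^*$. $\square$

**Lemma 6.** *If $U$ is Ritt, there is $K_1\ge1$ with the following property. If $h\ge1$ is an integer, $c\in H$, and $u_{i+1}=Uu_i+\lambda_ic$ with real $\lambda_i$ for $0\le i<h$, then*

$$\min_{0\le i\le h}\|u_i\|\le K_1\Bigl(\|J_{1/h}u_0\|+\|J_{1/h}c\|\sum_{i<h}|\lambda_i|\Bigr).$$

*Proof.* Put $\Lambda=\sum_{i<h}|\lambda_i|$. Let $N$ be the largest minimizer of $\sum_{i<N}|\lambda_i|-2\Lambda N/h$ over $0\le N\le h$. Then $N\ge h/2$, and the sums $\sigma_n=\sum_{i=0}^n\lambda_{N-1-i}$ satisfy $|\sigma_n|\le2\Lambda(n+1)/h$ for $n<N$.

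We have $u_N=U^Nu_0+Wc$, where $W=\sum_{n<N}\lambda_{N-1-n}U^n$ and $\|W\|\le\Lambda$. Summation by parts gives

$$WS=\sum_{n<N}\sigma_nU^nS^2+\sigma_{N-1}U^NS.$$

By (4) and (6), $\|U^N(I+hS)\|=O(1)$ and $\|W(I+hS)\|=O(\Lambda)$, with constants depending only on $U$. Since $(I+hS)J_{1/h}=I$, the claim follows. $\square$

A measurable set $E\subset(0,\infty)$ is called *$\rho$-thick* if $|E\cap[s,2s]|\ge\rho s$ for all $s>0$.

**Lemma 7.** *If $U$ is Ritt and $\rho>0$, there is $K_2$ such that*

$$\|x\|^2\le K_2\int_E\|D(s+S)^{-1}x\|^2\,ds$$

*for all $x\in\ker P$ and all $\rho$-thick sets $E$.*

*Proof.* Let $w(t)=De^{-tS}x$. Its Laplace transform is $\mathcal Lw(s)=D(s+S)^{-1}x$. Since $\frac d{dt}\|e^{-tS}x\|^2=-\|w(t)\|^2$ and $e^{-tS}x\to0$, we have $\int_0^\infty\|w\|^2=\|x\|^2$. Use the same derivative formula for $Sx$, integrate by parts, and apply Jensen's inequality to $e^{-tS}=\sum_ne^{-t}t^nU^n/n!$. This gives

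$$\int_0^\infty t^2\|w'\|^2dt\le2\int_0^\infty t\|e^{-tS}Sx\|^2dt\le2\sum_n(n+1)\|U^nSx\|^2\le2K_0\|x\|^2.$$

Put $\chi(t)=\min(t,1/t)^{1/2}$. Let $X$ be the Hilbert space of locally absolutely continuous real functions on $(0,\infty)$ with $\|f\|_X^2=\int\chi\,(f^2+t^2f'^2)<\infty$. We claim that for every $\varepsilon>0$ there is $K_\varepsilon$ such that

$$\int_1^2f^2\le\varepsilon\|f\|_X^2+K_\varepsilon\int_G|\mathcal Lf|^2\qquad(f\in X,\ G\subset[1,2],\ |G|\ge\rho).\tag{7}$$

Otherwise there are such sets $G_n$ and a bounded sequence $f_n$ in $X$ with $\int_1^2f_n^2=1$ and $\int_{G_n}|\mathcal Lf_n|^2\to0$. A subsequence converges weakly in $X$, and strongly in $L^2(1,2)$, to some $f\ne0$. The functionals $f\mapsto\mathcal Lf(s)$, $1\le s\le2$, are uniformly bounded on $X$. Hence $\mathcal Lf_n\to\mathcal Lf$ in $L^2(1,2)$, and so $\int_{G_n}|\mathcal Lf|^2\to0$. This is impossible, because $|G_n|\ge\rho$ and the nonzero analytic function $\mathcal Lf$ has finitely many zeros in $[1,2]$.

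Apply (7) to each coordinate of $2^{j/2}w(2^jt)$, with $G=2^jE\cap[1,2]$. Sum over the coordinates and over $j\in\mathbb Z$. As $\sum_j\chi(2^{-j}t)\le7$, we get

$$\|x\|^2\le7\varepsilon(1+2K_0)\|x\|^2+K_\varepsilon\int_E\|\mathcal Lw\|^2.$$

It remains to take $\varepsilon$ small. $\square$

The next two lemmas serve the counterexamples.

**Lemma 8.** (a) *If $\operatorname{ran}S$ is not closed, it contains a weakly null sequence of unit vectors $f_n$ with $Sf_n\to0$.*

(b) *If $U$ is not Ritt, there are positive numbers $\omega_n\to0$ and weakly null sequences $a_n,b_n\in\operatorname{ran}S$ such that the Gram matrix of $(a_n,b_n)$ tends to the identity and*

$$Ua_n=a_n+\omega_nb_n+o(\omega_n),\qquad Ub_n=b_n-\omega_na_n+o(\omega_n).\tag{8}$$

*Proof.* A bounded sequence $f_n\in\ker P$ with $Sf_n\to0$ is weakly null, because $\ker P\cap\ker S=\{0\}$. In case (a), $S$ is not bounded below on $\ker P$, and the assertion follows by density.

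In case (b), there are complex numbers $\sigma_n$ and vectors $z_n$ with $|1+\sigma_n|>1$, $\|z_n\|^2=2$, and $Uz_n=(1+\sigma_n)z_n+o(|\sigma_n|)$. Applying $P$ shows that $Pz_n\to0$. So we may take $z_n=a_n-ib_n$ with $a_n,b_n\in\operatorname{ran}S$.

Since $\|Uz_n\|\ge\|z_n\|-o(|\sigma_n|)$, (3) gives $\|Sz_n\|^2\le\|Dz_n\|^2=o(|\sigma_n|)$. As $Sz_n=-\sigma_nz_n+o(|\sigma_n|)$, this forces $\sigma_n\to0$ and $\operatorname{Re}\sigma_n=o(|\sigma_n|)$. After conjugating if necessary, (8) holds with $\omega_n=\operatorname{Im}\sigma_n>0$. Finally, the quantities

$$\|Da_n\|^2=-2\omega_n\langle a_n,b_n\rangle+o(\omega_n),\qquad\langle Da_n,Db_n\rangle=\omega_n(\|a_n\|^2-\|b_n\|^2)+o(\omega_n)$$

are both $o(\omega_n)$. This gives the limit of the Gram matrix. $\square$

For a nonexpansive $T:H\to H$, put $d_T(p,q)=\inf_{n\ge0}\|T^np-q\|$. This function satisfies the triangle inequality and is at most $\|p-q\|$. We call $(p,q)$ an *$\eta$-arc* if $\|p\|,\|q\|\le2$ and, for some $\omega\in(0,\eta]$, the curve $x(\theta)=p\cos\theta+q\sin\theta$ satisfies

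$$\|Tx(\theta)-x(\theta)-\omega x'(\theta)\|\le\eta\omega\qquad(\eta\le\theta\le\pi/2-\eta).$$

**Lemma 9.** (a) *Every $\eta$-arc satisfies $d_T(p,q)\le10\eta$.*

(b) *If $\|a_j-a_{j+1}\|\ge1$ for all $j$ and $\sum_jd_T(a_j,a_{j+1})<\infty$, then some orbit of $T$ does not converge in norm.*

*Proof.* (a) We may assume $\eta<1/2$. Since $\|x'\|,\|x''\|\le3$, we have $\|Tx(\theta)-x(\theta+\omega)\|\le\frac52\eta\omega$ on the stated interval. At most $\pi/(2\omega)$ steps lead from $\theta=\eta$ into $[\pi/2-\eta,\pi/2]$. By nonexpansiveness their total error is at most $4\eta$, and each end contributes at most $3\eta$.

(b) For large $i$, the orbit of $a_i$ passes successively within $1/4$ of $a_{i+1},a_{i+2},\dots$. So it is not a Cauchy sequence. $\square$

**Lemma 10.** *For each integer $m\ge0$ there is $\Gamma_m\ge1$ with the following property. Let $d$ be a pseudometric on $\{0,\dots,N\}$. For $1\le k\le N$, let $\omega_k\ge0$ and $\lambda_k,a_k\in[0,\infty)^m$. Write $\omega(s,t)=\sum_{s<k\le t}\omega_k$, and define $\lambda(s,t)$ likewise. If*

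$$d(k-1,k)^2\le\omega_k,\qquad|d(s,t)^2-\lambda(s,t)\cdot a_t|\le\omega(s,t)\tag{9}$$

*for all $k$ and all $s<t$, then $d(0,N)^2\le\Gamma_m\,\omega(0,N)$.*

*Proof.* We use induction on $m$, with $\Gamma_0=1$. Let $R=d(0,N)>0$. We shall have $\Gamma_m\ge400$, so we may assume $\omega(0,N)\le R^2/400$.

Let $t$ be the least index such that $d(k,N)\le R/10$ for all $k\in[t,N]$. Then $t\ge1$, and $d(t,N)\ge R/20$ because each step is at most $R/20$. For $k\in[t,N]$, the number $\lambda(0,t)\cdot a_k$ differs from $d(0,k)^2-d(t,k)^2$ by at most $R^2/200$. Hence it lies in $[\frac34R^2,\frac54R^2]$. Give $k$ a *colour* $i\in\{1,\dots,m\}$ whose term in this scalar product is largest. Then

$$a_l^i\le2m\,a_k^i\qquad\text{if }k,l\in[t,N]\text{ and }k\text{ has colour }i.\tag{10}$$

We claim that there are constants $B_n\ge1$, depending only on $n$ and $m$, such that $d(s,s')^2\le B_n\omega(s,s')$ whenever $t\le s<s'\le N$ and at most $n$ colours occur strictly between $s$ and $s'$. By (9), $B_0=1$ works.

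For $n\ge1$, take a colour $i$ that occurs there, at the indices $k_0<\dots<k_L$. The bound with $B_{n-1}$ applies to consecutive members of the list $s,k_0,\dots,k_L,s'$. Thus (9) and (10) give, for $1\le j\le l\le L$,

$$\lambda^i(k_{j-1},k_j)\,a^i_{k_l}\le2m\,\lambda(k_{j-1},k_j)\cdot a_{k_j}\le4mB_{n-1}\,\omega(k_{j-1},k_j).$$

So the subsequence $k_0,\dots,k_L$, with vectors $\lambda(k_{j-1},k_j)$ and $a_{k_j}$, still satisfies (9) after coordinate $i$ is deleted, provided its weights are $5mB_{n-1}\omega(k_{j-1},k_j)$. The case $m-1$, the triangle inequality and the Cauchy–Schwarz inequality now prove the claim with $B_n=(2+5m\Gamma_{m-1})B_{n-1}$.

Finally, $R^2\le400\,d(t,N)^2\le400B_m\,\omega(0,N)$. $\square$

## 3. Main Results

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. Let $U:H_1\to H_1$ be linear and averaged, and let $V:Q\to H_2$ be nonexpansive. Unlike [5], we do not require $U$ and $V$ to preserve $C$ and $Q$. We denote the solution set of (1) by $\Omega$ and keep the notation $S,D,P,J_s$ for $U$.

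**Algorithm 11.** Choose $x_0\in H_1$ and $\delta>0$ with $\delta\|A\|^2<1$. Set $x_{k+1}=Tx_k$, with $T$ given by (2).

**Remark 12.** Suppose that $z\in\Omega$. For $r=\operatorname{proj}_QAx$ and $v=x-\delta A^*(Ax-Vr)$, expanding the square as in [5] gives

$$\|v-z\|^2\le\|x-z\|^2-\delta\bigl(\|Ax-Az\|^2-\|Vr-Az\|^2\bigr)-\delta(1-\delta\|A\|^2)\|Ax-Vr\|^2.\tag{11}$$

With (3) and the firm nonexpansiveness of projections, this yields $\operatorname{Fix}(T)=\Omega$. The mapping $x\mapsto v$ is nonexpansive for every admissible $\delta$, by the computation in [5, Remark 7]. It is therefore averaged, and so is $T$. Hence $\{x_k\}$ converges weakly to a point of $\Omega$ [20].

We say that Algorithm 11 *converges in norm* for given data if it does so for all $x_0$ and all admissible $\delta$.

**Theorem 13.** *Let $U$ be linear and averaged, and let $C=H_1$. The following are equivalent.*

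(i) *$U$ is a Ritt operator.*

(ii) *Algorithm 11 converges in norm for every $A$ of rank one and all $Q,V$ with $\Omega\ne\emptyset$.*

(iii) *Algorithm 11 converges in norm whenever $H_2=\mathbb R$, $A\ne0$, $Q=[0,\infty)$, and $V=I$.*

*Moreover, if $U$ is not Ritt and $0<\gamma\le1$, there is a half-space $\Pi=\{x:\langle c,x\rangle\ge0\}$ such that some orbit of $U((1-\gamma)I+\gamma\operatorname{proj}_\Pi)$ does not converge in norm.*

*Proof.* Clearly (ii) implies (iii). Steps 1–4 show that (i) implies (ii). Step 5 proves the last assertion, which for $\gamma<1$ shows that (iii) implies (i).

*Step 1: reduction to a scalar feedback.* Write $Ax=\langle c,x\rangle e$ with $\|c\|=1$, and let $z\in\Omega$ be the weak limit of $\{x_k\}$. The function

$$\varphi(t)=\delta\langle e,(I-V\operatorname{proj}_Q)(Az+te)\rangle$$

is nondecreasing, and $|\varphi(t)|\le L|t|$ with $L=2\delta\|A\|^2<2$. Put $u_k=x_k-z-\varphi(\langle c,x_k-z\rangle)c$. Then $u_k\rightharpoonup0$, $x_{k+1}-z=Uu_k$, and

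$$u_{k+1}=Uu_k+\lambda_kc,\qquad\lambda_k=-\varphi(\ell_k),\qquad\ell_k=\langle c,Uu_k\rangle.\tag{12}$$

We have $\lambda_k\ell_k\le0$ and $\lambda_k^2\le L|\lambda_k\ell_k|$. By (3),

$$\|u_{k+1}\|^2\le\|u_k\|^2-\nu\|Du_k\|^2-(2-L)|\lambda_k\ell_k|.$$

Thus $\sum\|Du_k\|^2$ and $\sum|\lambda_k\ell_k|$ are finite, and $u_{k+1}-u_k\to0$.

Suppose that $u_k\not\to0$. After rescaling the vectors and $\varphi$, we have $\|u_k\|\downarrow1$. Let $\tau=1/(14K_1)$ and fix an integer $p\ge2/\tau$. Discarding finitely many terms, we may assume

$$1\le\|u_k\|\le2,\qquad\sum_k|\lambda_k\ell_k|\le\frac{\tau^3}{1600p}.\tag{13}$$

*Step 2: the early block means are not all small.* Fix $n\ge1$ and put $y_k=\frac1n\sum_{i<n}u_{k+i}$. We prove that

$$\max_{0\le k\le2pn}\|y_k\|>\tau/2.\tag{14}$$

Let $\bar\lambda_k$ and $\bar\ell_k$ be the corresponding means of $\lambda$ and $\ell$. Then $y_{k+1}=Uy_k+\bar\lambda_kc$, so

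$$\|y_{k+1}\|^2\le\|y_k\|^2+2|\bar\lambda_k\bar\ell_k|+\bar\lambda_k^2.\tag{15}$$

Put $h=pn$, $J=J_{1/h}$, and $\alpha=\|Jc\|>0$. Since $\|JS\|\le1/h$,

$$\Bigl\|Ju_j-Ju_k-\sum_{k\le i<j}\lambda_iJc\Bigr\|\le\frac{j-k}h\max_{k\le i<j}\|u_i\|\qquad(k<j).\tag{16}$$

The same holds with $y,\bar\lambda$ in place of $u,\lambda$. Taking $j=k+n$ in (16) gives $|\bar\lambda_k|\le6/(n\alpha)$ for every $k$.

Suppose that $\|y_j\|\le\tau$ for $k\le j\le k+2h$. We first show that $\lambda$ then has substantial mass of both signs. Let $\Lambda=\sum_{k+h\le i<k+2h}|\lambda_i|$. Averaging (16) gives $\|Ju_{k+h}\|\le\tau+\alpha\Lambda+2/p$. By Lemma 6, $1\le K_1(2\tau+2\alpha\Lambda)$, that is, $\alpha\Lambda\ge6\tau$.

On the other hand, $\sum_{k\le j<k+2h}\bar\lambda_j=\sum_iw_i\lambda_i$, where the weights $w_i\in[0,1]$ vanish outside $W=[k,k+4h)$ and equal one on $[k+h,k+2h)$. By (16) for $y$, we have $\alpha|\sum w_i\lambda_i|\le4\tau$. Comparing this with $\alpha\sum w_i|\lambda_i|\ge6\tau$ yields

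$$\sum_{i\in W}\lambda_i^+\ge\tau/\alpha,\qquad\sum_{i\in W}\lambda_i^-\ge\tau/\alpha.$$

If $\lambda_i\ell_j<0$, then $\ell_i$ and $\ell_j$ have the same sign, and the monotonicity of $\varphi$ gives $|\lambda_i\ell_j|\le|\lambda_i\ell_i|+|\lambda_j\ell_j|$. Put $\eta_W=\sum_{i\in W}|\lambda_i\ell_i|$ and sum over such pairs in $W\times W$, separately for each sign. We obtain

$$\sum_{j\in W}|\ell_j|\le16h\alpha\,\eta_W/\tau.$$

Together with the bound on $\bar\lambda_j$, this gives

$$\sum_{k+2h\le j<k+3h}\bigl(2|\bar\lambda_j\bar\ell_j|+\bar\lambda_j^2\bigr)\le\Bigl(\frac{192p}\tau+2\Bigr)\eta_W\le\frac{200p}\tau\eta_W.$$

If (14) fails, we apply this estimate and (15) successively for $k=0,h,2h,\dots$. Each index belongs to at most four of the windows $W$. By (13) and induction, $\|y_j\|^2\le\tau^2/4+\tau^2/2$ for all $j$. But $u_{j+1}-u_j\to0$ implies $\|y_j\|\to1$. This contradiction proves (14).

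*Step 3: the Abel means are large on a thick set.* For $s>0$ let

$$m(s)=s\sum_{k\ge0}\frac{u_k}{(1+s)^{k+1}},\qquad\hat\lambda(s)=\sum_{k\ge0}\frac{\lambda_k}{(1+s)^{k+1}},\qquad v_s=(s+S)^{-1}c,\qquad\beta(s)=\|v_s\|.$$

Then $\|m(s)\|\le2$, $\|m'(s)\|\le4/s$, and $m(s)\rightharpoonup0$ as $s\to0$. By (12),

$$m(s)=J_su_0+s\hat\lambda(s)v_s.\tag{17}$$

There are $\kappa\in(0,1)$ and $s_0>0$ such that

$$\max_{[s,2s]}\|m\|\ge3\kappa\qquad(0<s\le s_0).\tag{18}$$

Indeed, suppose that these maxima tend to zero along some $s_i\to0$. Put $n_i=\lfloor1/s_i\rfloor$ and $M_if=\int_0^\infty f(t)u_{\lfloor n_it\rfloor}\,dt$. The operators $M_i:L^1(0,\infty)\to H_1$ have norm at most two. For $1\le\sigma\le2$, the vector $m(\sigma s_i)$ is the image under $M_i$ of $n_i\sigma s_i(1+\sigma s_i)^{-\lfloor n_it\rfloor-1}$, and these functions tend to $\sigma e^{-\sigma t}$ in $L^1$. Such exponentials span a dense subspace of $L^1$, by uniqueness of the Laplace transform. Hence $M_i\to0$ uniformly on compact sets, in particular on $\{\mathbf 1_{[t,t+1]}:0\le t\le2p\}$. This contradicts (14).

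By (17), (18), and $m(s)\rightharpoonup0$, the vectors $v_s/\beta(s)$ have no norm limit as $s\to0$. Since $sv_s\to Pc$, it follows that $Pc=0$. It also follows that $\beta(s)\to\infty$. Otherwise a weak cluster point $v$ of $v_s$ would satisfy $Sv=c$, and then $v_s=(I-J_s)v\to v-Pv\ne0$.

As $Pc=0$, the sequence $Pu_k$ is constant, hence zero. So $J_su_0\to0$, and we may assume $\|J_su_0\|\le\kappa$ for $s\le2s_0$. By (17), (18), and the bound on $m'$, the set

$$E=\{s>0:s|\hat\lambda(s)|\beta(s)\ge\kappa\}\cup[s_0,\infty)$$

is $\kappa/4$-thick.

*Step 4: the contradiction.* The vectors $g_k=D(u_k-U^ku_0)$ are square summable, and $\sum_k(1+s)^{-k-1}g_k=\hat\lambda(s)Dv_s$. Hilbert's inequality gives

$$\int_0^\infty\hat\lambda(s)^2\|Dv_s\|^2ds=\sum_{j,k}\frac{\langle g_j,g_k\rangle}{j+k+1}<\infty.$$

Put $\psi(s)=\|Dv_s\|^2/(s\beta(s)^2)$. The last estimate and the bound $\psi(s)\le\|D\|^2/s$ show that $\int_E\psi(s)\,ds/s<\infty$. Since $E$ is thick, $\psi(r)\to0$ along some sequence $r\to0$.

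For each such $r$, the set $\{s\in E:|s-r|\ge\kappa(s+r)/100\}$ is $\kappa/8$-thick. Apply Lemma 7 on this set to $v_r\in\ker P$, using $(s+S)^{-1}v_r=(v_r-v_s)/(s-r)$. With a constant $K$ independent of $r$,

$$\beta(r)^2\le K\int_E\frac{\|Dv_r\|^2+\|Dv_s\|^2}{(s+r)^2}\,ds\le K\psi(r)\beta(r)^2+K\int_E\psi(s)\Bigl(\frac{s\beta(s)}{s+r}\Bigr)^2\frac{ds}s.$$

The identity $v_s=(\frac rsJ_s+I-J_s)v_r$ shows that $s\beta(s)/(s+r)\le\min\{\beta(s),\beta(r)\}$. Therefore

$$1\le K\psi(r)+K\int_E\psi(s)\min\Bigl\{1,\frac{\beta(s)}{\beta(r)}\Bigr\}^2\frac{ds}s.$$

Since $\beta(r)\to\infty$, the right side tends to zero by dominated convergence. This contradiction shows that $u_k\to0$, and so $x_k\to z$.

*Step 5: one half-space defeats every non-Ritt operator.* For $j\ge3$ put

$$\varepsilon_j=2^{-j^2},\qquad\eta_j=\varepsilon_{j+1}/\varepsilon_j=2^{-2j-1}.\tag{19}$$

We make choices in stages $j=3,4,\dots$. Constants in $O(\cdot)$ are absolute. Constants in $O_j(\cdot)$ may depend on $j$, on $\gamma$, and on the choices made *before* stage $j$.

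At stage $j$ we first choose a small $\xi_j\in(0,\varepsilon_j/10]$, with $\xi_j\le\xi_{j-1}\omega_{j-1}$ if $j>3$. Lemma 8(b) then provides $a_j=Sh_j$, $b_j$, and $\omega_j\le\xi_j$ such that:

- the errors in (8) are at most $\xi_j\omega_j$;
- all inner products of $a_j,b_j$ with $a_i,b_i$, for $i\le j$, differ from those of an orthonormal system by at most $\xi_j$.

Let $c=\sum_i\varepsilon_ia_i$ and $\ell=\langle c,\cdot\rangle$. Then $0<\|c\|\le1$, $|\ell(a_j)-\varepsilon_j|\le\xi_j$, and $|\ell(b_j)|\le\xi_j$. With $\delta=\gamma/\|c\|^2\ge\gamma$, the mapping in question is

$$Tx=U\bigl(x-\delta\min\{\ell(x),0\}\,c\bigr).$$

It is nonexpansive, and it is linear on each of the half-spaces $\{\pm\ell\ge0\}$. So for $p,q$ in one of these half-spaces, the arc condition reduces to estimates of $Tp-p-\omega q$ and $Tq-q+\omega p$.

First take $p=a_j$ and $q=b_j-(\ell(b_j)/\ell(a_j))a_j=b_j+O_j(\xi_j)$. Both lie in $\{\ell\ge0\}$, where $T=U$. By (8), $(p,q)$ is an $O_j(\xi_j)$-arc with $\omega=\omega_j$.

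Next put $\mu=\omega_j/\varepsilon_j$, $h=\sum_{i<j}\varepsilon_ih_i$, $\omega=\eta_j\omega_j$, and

$$p=b_j+\mu Uh-t_1a_j,\qquad q=a_{j+1}-t_2a_j,$$

where $t_1,t_2$ are determined by $\ell(p)=-\mu/\delta$ and $\ell(q)=0$. Then $t_1=O_j(\xi_j)$, $t_2=\eta_j+O_j(\xi_j)$, and $p=b_j+O_j(\xi_j)$. Since $\|Sa_{j+1}\|=O(\xi_j\omega_j)$,

$$Tq-q=-Sq=-\omega p+O_j(\xi_j\omega).$$

Also $Tp=U(p+\mu c)$ and $Sh=\sum_{i<j}\varepsilon_ia_i$. Hence

$$\begin{aligned}Tp-p&=-\omega_ja_j+\mu U\sum_{i\ge j}\varepsilon_ia_i+O_j(\xi_j\omega)\\&=\omega a_{j+1}+O(\eta_{j+1}\omega)+O_j(\xi_j\omega)=\omega q+O(\eta_j\omega)+O_j(\xi_j\omega).\end{aligned}$$

Thus $(p,q)$ is an $(O(\eta_j)+O_j(\xi_j))$-arc.

If each $\xi_j$ is small enough, Lemma 9(a) for these two arcs gives $d_T(a_j,a_{j+1})=O(\eta_j)$. Lemma 9(b) completes the proof. $\square$

With a second nonlinear direction, only uniform convergence of the powers of $U$ is enough.

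**Theorem 14.** *Let $U$ be linear and averaged, and let $C=H_1$. The following are equivalent.*

(i) *$I-U$ has closed range.*

(ii) *Algorithm 11 converges in norm for every $A$ of finite rank and all $Q,V$ with $\Omega\ne\emptyset$.*

(iii) *Algorithm 11 converges in norm whenever $H_2=Q=\mathbb R^2$ and $V(0)=0$.*

*Proof.* Assume (i). By (3), the restriction of $U$ to $\ker P$ has norm less than one. We have $x_{k+1}=U(x_k-g_k)$, where $g_k\in\operatorname{ran}A^*$ tends to zero by Remark 12 and the finite rank of $A$. Hence $(I-P)x_k\to0$. The weakly convergent sequence $Px_k$ stays in the finite-dimensional affine space $Px_0+P\operatorname{ran}A^*$, so it converges in norm. This proves (ii), and (ii) implies (iii).

Now suppose that $\operatorname{ran}S$ is not closed. We use (19) and the conventions of Step 5. At stage $j$ choose a small $\omega_j>0$, below all earlier ones. Then choose, by Lemma 8(a), a unit vector $f_j=Sh_j$ with $\|Sf_j\|\le\omega_j^2$ and $|\langle f_j,f_i\rangle|\le\omega_j$ for $i<j$. Extend the standard basis of $\mathbb R^2$ periodically by $e_{j+2}=e_j$, and put

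$$Ax=\sum_j\varepsilon_j\langle f_j,x\rangle e_j,\qquad B_jy=\Bigl(\frac{\langle y,e_j\rangle}{\varepsilon_j},\frac{\langle y,e_{j+1}\rangle}{\varepsilon_{j+1}}\Bigr).$$

Then $\|A\|<1$, and we take $\delta=1$.

*Construction of $V$.* Let $R(u_1,u_2)=(-u_2,u_1)$. The sets

$$Y_j=\{y:\ u=B_jy\text{ satisfies }\tfrac12\le|u|\le2\text{ and }u_1,u_2\ge2\eta_j\}$$

are disjoint. Define $\Phi(0)=0$, and $\Phi=\omega_jB_j^*(\eta_jI-R)B_j$ on $Y_j$. There $|\Phi|\le\mu_j:=4\omega_j/\varepsilon_{j+1}$. We take $\omega_j$ so small that $\mu_j^2\le\omega_j\eta_j/40$ and $\mu_j\le\min\{\mu_i,\omega_i\eta_i/10\}$ for $i<j$. We check that

$$\langle\Phi y-\Phi y',y-y'\rangle\ge|\Phi y-\Phi y'|^2.$$

For $y,y'\in Y_j$, the left side equals $\omega_j\eta_j|B_j(y-y')|^2$, and the right side is at most $\mu_j^2|B_j(y-y')|^2$.

Now let $y\in Y_j$, and let $y'=0$ or $y'\in Y_i$ with $i>j$. Then $u=B_jy$ and $u'=B_jy'$ satisfy $u_1\ge\eta_ju_2$, $0\le u_1'\le2\eta_j\eta_{j+1}$, and $u_2'\ge0$. Hence

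$$\langle\Phi y,y-y'\rangle=\omega_j\bigl[\eta_j|u|^2-(\eta_ju_1+u_2)u_1'+(u_1-\eta_ju_2)u_2'\bigr]\ge\omega_j\eta_j/5.$$

Since $|y-y'|\le1$, we also have $|\langle\Phi y',y-y'\rangle|\le\omega_j\eta_j/10$. So the left side is at least $\omega_j\eta_j/10\ge4\mu_j^2$, as required.

Thus $I-\Phi$ is nonexpansive on its domain. By Kirszbraun's theorem it extends to a nonexpansive $V:\mathbb R^2\to\mathbb R^2$ with $V(0)=0$.

*The orbit.* Fix $j$. For $u=(\cos\theta,\sin\theta)$ put

$$Fu=u_1f_j+u_2f_{j+1},\qquad g=\omega_jB_j^*(\eta_jI-R)u,\qquad h=\sum_{i<j}\varepsilon_i\langle g,e_i\rangle h_i,\qquad x(\theta)=Fu-Uh.$$

The vector $h$ is linear in $u$, and both $h$ and $dh/d\theta$ are $O_j(\omega_j)$. Moreover $B_jAx(\theta)=u+O_j(\omega_j)$. For small $\omega_j$ and $3\eta_j\le\theta\le\pi/2-3\eta_j$, it follows that $Ax(\theta)\in Y_j$ and $\Phi(Ax(\theta))=g+O_j(\omega_j^2)$. Splitting the series for $A^*g$ into the terms $i<j$, $i\in\{j,j+1\}$, and $i>j+1$, we find

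$$A^*g=Sh-\omega_jFRu+O(\eta_j\omega_j).$$

Since $U^2h+USh=Uh$ and $\|SF\|=O(\omega_j^2)$, we conclude that

$$Tx(\theta)=U\bigl(x(\theta)-A^*\Phi(Ax(\theta))\bigr)=x(\theta)+\omega_jx'(\theta)+O(\eta_j\omega_j)+O_j(\omega_j^2).$$

For small $\omega_j$, Lemma 9(a) gives $d_T(f_j,f_{j+1})=O(\eta_j)$. By Lemma 9(b), (iii) fails. $\square$

Finally, we allow an arbitrary $A$ and polyhedral constraints.

**Theorem 15.** *Let $U$ be linear and averaged.*

(a) *Suppose that $U$ and $V:H_2\to H_2$ are Stolz operators, $C$ and $Q$ are polyhedral, and $\Omega\ne\emptyset$. Then Algorithm 11 converges in norm, and*

$$\|x_k-x_l\|^2\le M\bigl(\|x_k-z\|^2-\|x_l-z\|^2\bigr)\qquad(k\le l,\ z\in\Omega).\tag{20}$$

*Here $M$ depends only on the total number $m$ of half-spaces defining $C$ and $Q$ and on the constants in (3) and (5) for $U$ and $V$.*

(b) *If $U$ is not Stolz, there is a set $C$, given by two homogeneous linear equations and one homogeneous linear inequality, such that some orbit of $U\operatorname{proj}_C$ does not converge in norm. This is Algorithm 11 with $A=0$, $Q=H_2$, and $V=I$.*

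*Proof.* (a) By translation we may take $z=0$. Replacing $A,Q$ by $\sqrt\delta A,\sqrt\delta Q$, we may take $\delta=1$ and $\|A\|\le1$. Put $S_V=I-V$, and let $D_V$ be the corresponding operator $D$. Write

$$r_k=\operatorname{proj}_QAx_k,\quad n_k=Ax_k-r_k,\quad v_k=x_k-A^*(n_k+S_Vr_k),\quad u_k=\operatorname{proj}_Cv_k,\quad n_k'=v_k-u_k.$$

By (11), the number $\Delta_k=\|x_k\|^2-\|x_{k+1}\|^2$ satisfies

$$\Delta_k\ge\|n_k\|^2+2\langle n_k,r_k\rangle+(\|r_k\|^2-\|Vr_k\|^2)+\|n_k'\|^2+2\langle n_k',u_k\rangle+(\|u_k\|^2-\|Uu_k\|^2).$$

All six terms on the right are nonnegative, so each is at most $\Delta_k$. By (3), the squared norms of $Du_k$, $Su_k$, $D_Vr_k$, $S_Vr_k$, and $x_k-u_k$ are $O(\Delta_k)$ as well.

Suppose that $\Delta_j\le\Delta_k$. Since $x_k-x_{k+1}=A^*(n_k+S_Vr_k)+n_k'+Su_k$, these bounds give

$$\langle x_k-x_{k+1},x_j\rangle=\langle n_k+S_Vr_k,r_j\rangle+\langle n_k'+Su_k,u_j\rangle+O(\Delta_k).$$

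By (5), $\langle S_Vr_k,r_j\rangle$ and $\langle Su_k,u_j\rangle$ are $O(\Delta_k)$. Therefore

$$\|x_k-x_j\|^2-\|x_{k+1}-x_j\|^2=2\langle n_k,r_k-r_j\rangle+2\langle n_k',u_k-u_j\rangle+O(\Delta_k).$$

By Farkas' lemma, a normal vector to a polyhedral set is a nonnegative combination of the normals of the active half-spaces, plus a vector orthogonal to the affine subspace. So the two inner products on the right add up to $\lambda_k\cdot a_j$. Here $\lambda_k\in[0,\infty)^m$ lists twice the multipliers of $(n_k,n_k')$, and $a_j\in[0,\infty)^m$ lists the slacks of the inequalities at $(r_j,u_j)$. Thus, with $K$ depending only on the constants in (3) and (5),

$$\bigl|\|x_k-x_j\|^2-\|x_{k+1}-x_j\|^2-\lambda_k\cdot a_j\bigr|\le K\Delta_k\qquad\text{whenever }\Delta_j\le\Delta_k.\tag{21}$$

Fix $N$. Let $0=t_0<\dots<t_L$ be the indices $j\le N$ with $\Delta_j=\min_{k\le j}\Delta_k$, and put $t_{L+1}=N$. For $0\le k<t_{i+1}$ we have $\Delta_{t_i}\le\Delta_k$. Summing (21) with $j=t_i$ over $t_i\le k<t_{i+1}$, and using $\lambda_k\cdot a_j\ge0$, gives

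$$\|x_{t_{i+1}}-x_{t_i}\|^2\le K\sum_{t_i\le k<t_{i+1}}\Delta_k\qquad(0\le i\le L).$$

Summing instead over $t_{i'}\le k<t_i$ gives the second condition in (9) for the points $x_{t_0},\dots,x_{t_L}$, with $\lambda_k$ and $K\Delta_k$ summed over the blocks between them. Lemma 10 and the Cauchy–Schwarz inequality yield

$$\|x_0-x_N\|^2\le K(\Gamma_m+1)\sum_{k<N}\Delta_k.$$

Applied to each tail of the sequence, this is (20). In particular, $\{x_k\}$ is a Cauchy sequence.

(b) The subspace $\ker P$ reduces $U$, and (5) fails on it. We shall choose all three normal vectors in it, so we may assume $P=0$. Then $S$ is injective with dense range, and this range is not closed by Remark 3.

For a linearly independent pair $(c_1,c_2)$, put $L=\{c_1,c_2\}^\perp$ and $W=\operatorname{proj}_LU\operatorname{proj}_L$. Let $\mathcal O_n$ be the set of such pairs for which

$$\sup_{|\zeta|>1}|\zeta-1|\,\|(\zeta-W)^{-1}\|>n.$$

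This set is open in $H_1\times H_1$. To see that it is dense, it suffices to approximate a pair $(Sh_1,Sh_2)$.

Fix $\varepsilon>0$. As (5) fails, for every $g>0$ there are $y_1,y_2$ with $\|Dy_i\|\le\varepsilon$ and $\langle Sy_1,y_2\rangle=g$. Put $p_i=h_i+y_i$, so that $\|Sp_i-Sh_i\|\le\varepsilon$, and let $G_{ik}=\langle Sp_i,p_k\rangle$. The identity $\langle Sx,y\rangle+\langle Sy,x\rangle=\langle Dx,Dy\rangle$ and (3) show that

$$G=g\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(1)\qquad(g\to\infty).$$

Fix $g$ so large that $G$ is invertible and $G^{-1}$ has an eigenvalue $\sigma$ with $|\operatorname{Re}\sigma|<|\operatorname{Im}\sigma|/n$. Let $u\in\mathbb C^2$ be a corresponding unit eigenvector.

For small $t>0$, Lemma 8(a) and orthogonalization provide orthonormal vectors $f_1,f_2$, orthogonal to all $p_k$ and $Sp_k$, with $\|Sf_i\|\le t^3$. Put

$$c_i=Sp_i+tf_i,\qquad w=\sum_ku_k(f_k-t\sigma p_k).$$

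The pair $(c_1,c_2)$ is independent and $\|w\|\ge1$. Since $\sigma Gu=u$, the vector $w$ is orthogonal to $c_1$ and $c_2$. Moreover,

$$Sw=-t\sigma\sum_ku_kc_k+t^2\sigma w+O(t^3),$$

so $Ww=(1-t^2\sigma)w+O(t^3)$. For $\zeta=1-it^2\operatorname{Im}\sigma$ and small $t$, we have $|\zeta|>1$ and $\|(\zeta-W)w\|<|\zeta-1|\,\|w\|/n$. Hence $(c_1,c_2)\in\mathcal O_n$, and $\|c_i-Sh_i\|\le\varepsilon+t$. This proves density.

By Baire's theorem, some pair belongs to every $\mathcal O_n$. For this pair, the restriction of $W$ to $L$ is linear and averaged but not Ritt. Theorem 13, applied in $L$ with $\gamma=1$, gives $c\in L$ and a point $x_0\in L$ whose orbit under $W\operatorname{proj}_\Pi$ does not converge in norm, where $\Pi=\{x\in H_1:\langle c,x\rangle\ge0\}$.

Put $C=L\cap\Pi$. Since $c\in L$, we have $\operatorname{proj}_C=\operatorname{proj}_\Pi\operatorname{proj}_L$. Therefore

$$\operatorname{proj}_L(U\operatorname{proj}_C)^kx_0=(W\operatorname{proj}_\Pi)^kx_0,$$

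and the orbit of $x_0$ under $U\operatorname{proj}_C$ does not converge in norm either. $\square$

**Remark 16.** Let $U$ be a smoothing filter on $\ell^2(\mathbb Z)$, given by convolution with a finitely supported probability vector $(p_j)$ with $0<p_0<1$. It is averaged and normal. Near each zero of the symbol of $I-U$, its real part has order $\theta^2$ and its imaginary part is $\pm\theta\sum_jjp_j+O(\theta^3)$.

A centred filter is thus a Stolz operator, and it needs no regularization in the settings of Theorems 13 and 15(a). A filter with $\sum_jjp_j\ne0$ is not Ritt. For example, alternating the average $(Ux)_j=(x_j+x_{j-1})/2$ with the projection onto one suitably chosen half-space gives an orbit that converges weakly but not in norm.
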